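# The β maps: the number of Parry numbers of given degree and the order of their matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the orbit of 1 under the β map is finite, β is called a Parry number. The map is then described by a matrix which is a correction of rank at most two of the Toeplitz shift $T_n(e^{\mathbf i\theta})$. Its order $n$ is the size of the orbit, and may be much larger than the algebraic degree $d$ of β. We prove that, for every integer $b\ge2$, the interval $(1,b]$ contains asymptotically $(1+b^{-1}\log 2)\,b^d$ Parry numbers of degree $d$. Asymptotically $b^d$ of them have $n=d$. Almost all the others have eventually antiperiodic digits, and their characteristic polynomial is the minimal polynomial times an explicit product of cyclotomic polynomials. For real $b>1$ we show that there are $b^{d+o(d)}$ Parry numbers of degree at most $d$ in $(1,b]$. The proof combines the clustering of the eigenvalues at the unit circle with an inverse theorem for linear maps that send digits to digits.

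## 1. Introduction

Consider the map $x\mapsto\beta x \bmod 1$, with $\beta>1$, and suppose that the orbit of 1 has finitely many points, say $n$. The transfer operator then restricts to a matrix $C_\beta$ of order $n$. Its characteristic polynomial, the Parry polynomial, is a multiple of the minimal polynomial of β. We ask how many such β have a given algebraic degree $d$, and how $n$ compares with $d$. We answer both questions asymptotically on the intervals $(1,b]$, where $b$ is a fixed integer.

Our starting point is the work of Schiavoni Piazza, Meadon and Serra-Capizzano [17]. Motivated by the β maps, they study a rank one correction of the Toeplitz shift and prove that its eigenvalues cluster strongly at the unit circle. They also propose the study of rank two corrections. We work with the matrices $C_\beta$ themselves, and use the clustering of their spectra to extract arithmetic information. The relevant earlier results are the following.

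- Parry numbers are algebraic integers with restricted conjugates [15, 19], and no algebraic characterization of them is known [13]. Pisot numbers are Parry numbers, while the case of Salem numbers is open [18, 3].
- Verger-Gaugry [20] studies the equidistribution of the eigenvalues, and the division of Perron numbers into Parry and non-Parry ones. Eigenvalues that are not Galois conjugates of β are called beta-conjugates.
- Boyd [3] found extremely long orbits already in degree 6.
- Perron numbers of fixed degree are counted in [5]. We know of no earlier asymptotic count of Parry numbers of growing degree.
- Irreducibility theorems for random polynomials [2, 4, 14] suggest that most Parry polynomials of order $n$ are irreducible. Such a statement does not count by degree, because every order $n>d$ can contribute numbers of degree $d$.

The main result, Theorem 4.1, is that for an integer $b\ge 2$ there are
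$$\Big(1+\frac{\log 2}{b}+o(1)\Big)b^d$$
Parry numbers of degree $d$ in $(1,b]$. The term with $\log2$ shows that the natural guess, $n=d$ for almost all of them, is false. A positive proportion have order of size between $d$ and $2d$, with beta-conjugates that are roots of unity. All other long orbits together are negligible.

Section 2 fixes the notation and Section 3 provides three counting tools. The main theorem is stated and proved in Section 4. Section 5 treats real $b$ and lists open problems.

## 2. Notations and Definitions

Until Section 5, $b\ge2$ is a fixed integer and $\mathcal A=\{0,\dots,b-1\}$. The positive constants $c,C$ and the implied constants may depend on $b$, and $d$ is large. We put
$$S=d^{7/10},\qquad L=d^{1/50},\qquad T=SL .$$
For a power series $F$, we write $[F]_N$ for its part of degree at most $N$. Integrals without limits are means over the unit circle. The Mahler measure $M(F)=\exp\int\log|F|$ is multiplicative, and $1\le M(F)\le\|F\|_2$ for nonzero $F\in\mathbb Z[z]$.

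**Definition 2.1.** The β map is $\tau_\beta(x)=\beta x-\lceil\beta x\rceil+1$ on $(0,1]$. Put $x_j=\tau_\beta^j(1)$. The digits of β are $a_j=\beta x_{j-1}-x_j$. With $X=\sum_{j\ge0}x_jz^j$ we have
$$f:=1-\sum_{j\ge1}a_jz^j=(1-\beta z)X .$$

Call a sequence *maximal* if it is lexicographically at least as large as each of its shifts. By Parry's theorem [15], $\beta\mapsto(a_j)$ is an increasing bijection from $(1,b]$ onto the maximal sequences over $\mathcal A$ that are not eventually zero.

A prefix of length $n$ of a maximal sequence is the periodic continuation of a word of length $q\le n$ which exceeds all its other rotations [10]. Hence the number of these prefixes is at most
$$\sum_{q\le n}\frac{b^q}{q}=(1+o(1))\frac{b}{b-1}\,\frac{b^n}{n}.\tag{2.1}$$

**Definition 2.2.** We call β a Parry number if $(x_j)$ is eventually periodic. Let $m$ be the least preperiod and $P$ the least period; they are the same for the digits. Put $n=m+P$. The matrix of β is
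$$C_\beta=T_n(e^{\mathbf i\theta})+e_1(a_1,\dots,a_n)+e_{m+1}e_n^T,$$
where $T_n(e^{\mathbf i\theta})$ has ones on the subdiagonal and zeros elsewhere.

This matrix represents the transfer operator on the indicator functions of the intervals $(0,x_j]$, and $\det(I-zC_\beta)=(1-z^P)f$. Let $g\in1+z\mathbb Z[z]$ be the reversed minimal polynomial of β, of degree $d$. It divides $(1-z^P)f$. So the *cofactor*
$$u=f/g\in1+z\mathbb Z[[z]]$$
is holomorphic in the unit disc. Since $f$ decreases on $(0,1)$, the polynomial $g$ determines β.

**Definition 2.3.** A Parry number in $(1,b]$ is *antiperiodic* if $P=2p$ and $a_{j+p}=b-1-a_j$ for all $j>m$. Put $d^*=m+p+1$ in this case, and $d^*=m+P$ otherwise.

In the antiperiodic case $(1-z)(1+z^p)f$ is a polynomial of degree $m+p+1$. Hence we always have $d\le d^*\le n$.

## 3. Counting Tools

The bounds of [8] for integer polynomials of small Mahler measure are exponential in the degree, and the subexponential bound of [7] concerns integral values of the measure. We need a bound that remains effective up to measure of order $\sqrt k$ in degree $k$.

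**Lemma 3.1.** *Let $k,M\ge1$. The number of $h\in1+z\mathbb Z[z]$ with $\deg h\le k$ and $M(h)\le M$ is at most*

*(a) $\exp(\delta k+C_\delta M^2)$, for every $\delta>0$;*

*(b) $C^k(1+M/\sqrt k)^k$.*

*Proof.* Fix $\eta\in(0,1)$, and put $J=\lceil\eta k\rceil+1$ and $\rho=1-1/J$. On the unit circle, $|h|=M(h)\prod_{i\le k}|1-\alpha_iz|$ with $|\alpha_i|\le1$. Since $\rho|1-\zeta|^2\le|1-\rho\zeta|^2$ for $|\zeta|\le1$,
$$\log|h(e^{2\pi\mathbf ix})|\le\log M+k/J+w(x),\qquad w(x)=\sum_{i\le k}\log|1-\rho\alpha_ie^{2\pi\mathbf ix}| .$$
Here $\int_0^1w=0$, $|w|\le k\log J$ and $\int_0^1|w''|\le40kJ$.

Put $U_i=\lceil w(i/J)\rceil$ and $E_i=J^{-1}\int_{i/J}^{(i+1)/J}|w''|$, so that $\sum E_i\le40k$. On the $i$-th interval, let $\tilde w$ be the linear interpolant of $U_i,U_{i+1}$, plus $\lceil E_i\rceil$. There $w\le\tilde w\le w+2E_i+2$. Hence $\int_0^1\tilde w\le2+80k/J$.

The function $\tilde w$ is determined by $U_0,U_1$, the second differences of $(U_i)$, and the numbers $\lceil E_i\rceil$. A second difference has modulus at most $2+E_{i-1}+E_i$. So the last two lists consist of at most $2J$ integers with $\ell^1$ norm at most $3J+120k$. For each $\sigma>0$, the number of possible $\tilde w$ is therefore at most
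$$(2k\log J+3)^2e^{\sigma(3J+120k)}\coth(\sigma/2)^{2J}.$$
Taking σ small and then η small, this is $O_\delta(e^{\delta k/2})$.

Let $q$ be the outer function with $\log|q|=\int_0^1\tilde w-\tilde w$ and $q(0)=1$. Then $\|hq\|_2\le R:=e^{2+81/\eta}M$. For fixed $q$, the $j$-th coefficient of $hq$ is $h_j$ plus a function of $h_1,\dots,h_{j-1}$. Summing $e^{-\theta\|[hq]_k\|_2^2}$ over $h_k,\dots,h_1$, in this order, bounds the number of $h$ by
$$e^{\theta R^2}\Theta(\theta)^k,\qquad\Theta(\theta)=\sup_{y\in\mathbb R}\sum_{x\in\mathbb Z}e^{-\theta(x-y)^2}.$$
For (a), take θ large, since $\Theta(\theta)\to1$. For (b), take $\delta=1$ and $\theta=k/M^2$, and use $\Theta(\theta)\le1+\sqrt{\pi/\theta}$. ∎

The next lemma counts cofactors. Predicting the coefficients of an integer series of small Nevanlinna characteristic is an idea that goes back to Dufresnoy and Pisot [9] and Cantor [6]. We apply it to a logarithmic derivative.

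**Lemma 3.2.** *Fix $M_0$ and put $r=1-1/d$. Consider the series $u=f/g\in1+z\mathbb Z[[z]]$ such that $f(0)=g(0)=1$, the coefficients of $f$ are bounded by $b$, and $g$ is a polynomial of degree at most $d$. Suppose that $\prod r/|\zeta|\le M_0$, where ζ runs over the zeros and poles of $u$ in $|z|<r$. For large $d$, these series take at most $e^S$ values modulo $z^{3d+1}$.*

*Proof.* Let $\phi(z)=d^{-1}rz\,u'(rz)/u(rz)$ and $R=1-1/(2d)$. By Jensen's formula, $f$ has $O(d\log d)$ zeros in $|z|<R$, and $\int\big|\log|f(Rz)|\big|=O(\log d)$.

Differentiate the Poisson–Jensen formula for $f$ on the disc of radius $R$. On $|z|=r$, this writes $u'/u$ as a function of mean modulus $O(d\log d)$, plus $O(d\log d)$ fractions $\pm(z-\zeta)^{-1}$. For $\alpha=1-1/\log d$, the α-th power of the modulus of each fraction has mean $O(\log d)$. Hence $\int|\phi|^\alpha=O(\log^2d)$. By concavity, $\int\log(1+|\phi|^2)=O(\log\log d)$.

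Let $B$ be the Blaschke product of the poles of φ, multiplied by the outer function of modulus $(1+|\phi|^2)^{-1/2}$, and rescaled so that $B(0)=1$. Then $B,B\phi\in H^2$, and
$$\|B\|_2^2+\|B\phi\|_2^2\le\Lambda:=(\log d)^{O(1)}.$$

Let $B_j$ minimize $\|B\|_2^2+\|[B\phi]_j\|_2^2$ subject to $B(0)=1$. Let $\Lambda_j\le\Lambda$ be the minimum, and put $A_j=[B_j\phi]_j$. The minimizer depends only on $[\phi]_j$. Since it is an orthogonal projection,
$$\|B_j-B_{j-1}\|_2^2+\|A_j-A_{j-1}\|_2^2=\Lambda_j-\Lambda_{j-1}.$$
Let $\gamma_j$ be the $j$-th coefficient of $B_{j-1}\phi$. It is also the $j$-th coefficient of
$$A_jB_{j-1}-A_{j-1}B_j=(A_j-A_{j-1})B_{j-1}-A_{j-1}(B_j-B_{j-1}).$$
The Cauchy–Schwarz inequality gives $|\gamma_j|^2\le\Lambda(\Lambda_j-\Lambda_{j-1})$, so $\sum|\gamma_j|^2\le\Lambda^2$.

Now $\gamma_j=d^{-1}jr^j(u_j-\hat u_j)$, where the real number $\hat u_j$ depends only on $u_1,\dots,u_{j-1}$. Let $k_j$ be $u_j$ minus a nearest integer to $\hat u_j$. The integers $k_1,\dots,k_{3d}$ determine $[u]_{3d}$, and $\sum_{j\le3d}j^2k_j^2\le Cd^2\Lambda^2$. So at most $C(d\Lambda)^{2/3}$ of them are nonzero, and each is $O(d\Lambda)$. This leaves $\exp(d^{2/3}(\log d)^{O(1)})$ possibilities. ∎

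**Observation 3.3.** By Lemma 3.1(a), we can fix $\epsilon>0$ such that at most $b^{d/2}$ polynomials $g\in 1+z\mathbb Z[z]$ of degree at most $d$ have $M(g)<\epsilon\sqrt d$.

For a Parry number of degree $d$ in $(1,b]$, we have $\int|f(rz)|^2\le Cd$ and $\exp\int\log|g(rz)|\ge r^dM(g)$. Jensen's formula for $u$ gives
$$M(g)\prod_{u(\zeta)=0,\ |\zeta|<r}\frac r{|\zeta|}\le C\sqrt d.\tag{3.1}$$
So Lemma 3.2 applies to its cofactor whenever $M(g)\ge\epsilon\sqrt d$. In other words, the Galois conjugates then account for all but a bounded part of the departure from the unit circle allowed by (3.1).

The last tool is an inequality of Halász type [12], in the form given by Ferber, Jain and Zhao [11].

**Lemma 3.4.** *Let $a_j$ be independent and uniform on $\mathcal A$, and let $v_j$ be rational vectors. Let $E_1,\dots,E_K$ be disjoint sets of indices, each indexing linearly independent vectors. Then, for every $y$,*
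$$\Pr\Big(\sum a_jv_j=y\Big)\le(CK^{-1/2})^{(|E_1|+\dots+|E_K|)/K}.$$

*Proof.* Scale the vectors to be integral, and let χ be the characteristic function of a digit on $\mathbb R/\mathbb Z$. The probability is at most the integral of $\prod_j|\chi(v_j\cdot\xi)|$ over a torus. For $j\in E_i$, the variables $v_j\cdot\xi$ are independent and uniform. Apply Hölder's inequality to the $K$ groups, and use $\int_0^1|\chi|^K\le CK^{-1/2}$. ∎

## 4. Main Results

**Theorem 4.1.** *Let $b\ge2$ be an integer and let $d\to\infty$.*

1. *The number of Parry numbers of degree $d$ in $(1,b]$ is $(1+b^{-1}\log2+o(1))\,b^d$.*
2. *All but $O(b^dd^{-1/150})$ of them satisfy $d^*=d$.*
3. *For $(1+o(1))b^d$ of them, $C_\beta$ has order $d$ and irreducible characteristic polynomial.*
4. *Another $(\log2+o(1))b^{d-1}$ of them are antiperiodic, and their characteristic polynomial is the minimal polynomial times $1+t+\dots+t^{p-1}$. Among these, $p/d$ has the limit density $1/((1+x)\log2)$ on $[0,1]$.*

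The plan is as follows. There are few cofactors, so only those shared by many Parry numbers matter. For such a cofactor, the later digits are essentially copies of the first $d$ digits (Lemma 4.2). This forces an approximate rational form on the cofactor (Lemma 4.3). We then remove all but two of these forms, and count the two that remain.

Given $u\in1+z\mathbb Z[[z]]$, each word $a_1\dots a_d$ determines a polynomial $g$ of degree at most $d$ with $gu\equiv1-\sum_{j\le d} a_jz^j\pmod{z^{d+1}}$. The later coefficients of $gu$ then define $a_j$ for $j>d$. Let $A_u\subset\mathcal A^d$ be the set of words for which $a_{d+1},\dots,a_{3d}\in\mathcal A$. Call $u$ *rich* if $|A_u|\ge b^de^{-2S}$. This property depends only on $u$ modulo $z^{3d+1}$.

Put $\ell_n=(u_n,u_{n-1},\dots,u_{n-d})\in\mathbb Q^{d+1}$, with $u_j=0$ for $j<0$. This is the linear form that gives the $n$-th coefficient of $gu$. The vectors $\ell_0,\dots,\ell_d$ form a unitriangular basis.

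**Lemma 4.2.** *If $u$ is rich, there is a subspace $Z$ of dimension $O(S)$ with the following property. For each $n\in(d,3d]$, either $\ell_n\in Z$, or $\ell_n\equiv\varsigma(n)\ell_{j(n)}\pmod Z$ with $\varsigma(n)=\pm1$ and $1\le j(n)\le d$.*

*Proof.* Write $a_n=c_n+\sum_{j=1}^d\Phi_{nj}a_j$ for $d<n\le3d$. For a set $I$ of rows of Φ and a set $E$ of columns, let $\rho_I(E)$ be the rank of the rows $I$ after deleting the columns $E$. Put
$$\pi(I)=\min_E\big(|E|/K+\rho_I(E)\big).$$
By the matroid union theorem of Edmonds and Nash-Williams, $K\pi(I)$ is the largest total size of $K$ disjoint independent sets of columns in the rows $I$. On $A_u$, these rows take at most $b^{|I|}$ values. Lemma 3.4 therefore gives
$$e^{-2S}\le b^{|I|}(CK^{-1/2})^{\pi(I)}.$$
Fix $K=K(b)$ so large that this implies $\pi(I)\le|I|/20+S$.

Choose $I$ maximizing $\pi(I)-|I|/10$. The maximum is nonnegative, so $|I|\le20S$. Write $\rho=\rho_I$, and choose $E$ minimizing $|E|/(2K)+\rho(E)$. Then $|E|\le2K|I|$.

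For any row $n$, let $E'$ attain $\pi(I\cup\{n\})$, which is at most $\pi(I)+1/10$. Ranks are integers, so outside $E'$ the row $n$ is a combination of the rows $I$. Moreover, $E'$ attains $\pi(I)$ to within $1/10$. By submodularity of rank and the choice of $E$,
$$\frac{|E'\setminus E|}K-\frac1{10}\le\rho(E\cap E')-\rho(E')\le\rho(E)-\rho(E\cup E')\le\frac{|E'\setminus E|}{2K}.$$
So $|E'\setminus E|\le K$. Thus, modulo the rows $I$ and the coordinates $E$, each row equals a vector $\varphi_n$ that is supported outside $E$ and has at most $K$ nonzero entries.

The digits indexed by $I\cup E$ are constant on some $A'\subset A_u$ of size at least $b^de^{-CS}$. On $A'$ we have $a_n=c_n'+\varphi_n\cdot a$. Call $\varphi_n$ *simple* if it is zero or plus or minus a coordinate vector.

If $c_n'+\varphi_n\cdot a\in\mathcal A$ for all $a\in\mathcal A^d$, then $\varphi_n$ is integral with $\ell^1$ norm at most 1, hence simple. So each nonsimple $\varphi_n$ excludes a choice of the digits on its support. If $t$ nonsimple vectors have disjoint supports, then $|A'|\le b^d(1-b^{-K})^t$, whence $t=O(S)$.

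Add the supports of a maximal such family to $E$. Every nonsimple vector loses an entry, and simple vectors stay simple. After at most $K$ repetitions all the vectors are simple. Take $Z$ to be the span of $\ell_0$ and the $\ell_i$ with $i\in I\cup E$. ∎

**Lemma 4.3.** *If $u$ is rich, there is a relation*
$$D\,\Pi\,u\equiv h\pmod{z^{N+1}},\qquad N\le1.1d,\tag{4.1}$$
*where $D,h\in1+z\mathbb Q[z]$ are coprime, of degrees $s$ and $k$. The relation is of one of two types.*

*(R) $\Pi=1$, $\ s,k\le2SL^5$, and $N\ge d+SL^6/2$.*

*(C) $\Pi=1-z^p$ or $\Pi=(1-z)(1+z^p)$, with $s=O(S)$, $\ p\ge2L\max(k,S)$, $\ N\ge d+k+T$, and $T<N-p\le d-T$.*

*Proof.* An identity $\sum_iD_i\ell_{n-i}=0$ says that the coefficients of $Du$ vanish in degrees $n-d,\dots,n$. We use two constructions. After either one, we cancel the common factor of $D$ and $h$ and normalize their constant terms.

*First construction.* Suppose that the $\ell_n$ with $d<n\le d+t$ have rank at most $\rho\le t/10$, where $t\le d/10$. Take a dependence among the first $\rho+1$ of them, and one among the last $\rho+1$. These give polynomials $D_1,D_2$ with nonzero constant terms. The two ranges in which $D_1D_2u$ vanishes overlap. We obtain (4.1) with $\Pi=1$, $s,k\le2\rho$ and $N\ge d+t-\rho$.

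*Second construction.* Suppose that $\mathcal N\subset(d,d+t]$, with $t\le SL^6$, has at least $SL^2/2$ elements with distinct values $j(n)$. Discard the at most $3T$ elements with $j(n)>d-3T$. For $1\le\lambda\le2T$, call $(n,\lambda)$ *good* if
$$\ell_{n+\lambda}\equiv\varsigma(n)\ell_{j(n)+\lambda}\pmod Z.$$

Let $\mathsf S$ be the right shift on $\mathbb Q^{d+1}$. For every $i\ge0$, the vector $\ell_{i+\lambda}-\mathsf S^\lambda\ell_i$ lies in the span of $\ell_0,\dots,\ell_{\lambda-1}$. Hence
$$\varsigma(n)\ell_{j(n)+\lambda}-\varsigma(n+\lambda)\ell_{j(n+\lambda)}\in Z+\mathsf S^\lambda Z+\operatorname{span}(\ell_0,\dots,\ell_{\lambda-1}),$$
where the second term on the left is omitted if $\ell_{n+\lambda}\in Z$.

If $(n,\lambda)$ is not good, this vector involves at most two basis vectors, one of which is $\ell_{j(n)+\lambda}$. A space of dimension $r$ spanned by such vectors involves at most $2r$ basis vectors. So, for each λ, at most $2(2\dim Z+\lambda)=O(T)$ elements $n$ fail to be good.

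By averaging, some $n_0\in\mathcal N$ is good for all but $O(T^2/|\mathcal N|)=O(S)$ values of λ. Put $p=n_0-j(n_0)$ and $\varsigma=\varsigma(n_0)$. Among the first $CS$ values of λ, more than $\dim Z$ are good, so the corresponding vectors $\ell_{n_0+\lambda}-\varsigma\ell_{n_0+\lambda-p}$ are dependent. The same holds among the last $CS$ values.

Multiply the two resulting polynomials as before. This gives (4.1) with $\Pi=1-\varsigma z^p$, and
$$s=O(S),\qquad k\le n_0-d+O(S),\qquad n_0+2T-O(S)\le N\le n_0+2T.$$
If $\varsigma=-1$, multiply also by $1-z$. All the conditions in (C) hold, except possibly the lower bound on $p$.

*Choice of scale.* Take first $t=SL^3$. If the rank is at most $SL^2$, use the first construction. Otherwise use the second, which gives type (C) if $p\ge4SL^4$. In all remaining cases we have $D_0u\equiv h_0\pmod{z^{d+1}}$, with $D_0(0)=1$ and both degrees at most $5SL^4$.

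Take now $t=SL^6$. If the rank is at most $SL^5$, the first construction gives type (R). Suppose that it is larger. For $d+5SL^4<n\le d+t$, the vector $\sum_i(D_0)_i\ell_{n-i}$ lies in the span of $\ell_0,\dots,\ell_t$. Modulo this span, the $\ell_n$ with $d<n\le d+t$ therefore have rank at most $5SL^4$.

Hence $j(n)$ takes only $O(SL^4)$ values above $t$, and so at least $SL^5/2$ values not exceeding $t$. Applied to the latter, the second construction gives $p\ge d-t$ and $k\le2t$. This is type (C). ∎

We fix one such relation for each rich class modulo $z^{3d+1}$, and apply it to two kinds of pairs $(g,u)$.

- A pair of the *first kind* comes from a Parry number of degree $d$ in $(1,b]$ with $M(g)\ge\epsilon\sqrt d$.
- A pair of the *second kind* has $u=1/D_*$. Here $g,D_*\in1+z\mathbb Z[z]$ are coprime, $\deg g\le d=\deg D_*$, $M(D_*)\le2$ and $M(g)\ge\epsilon\sqrt d$. We also require that $f=gu=1-\sum a_jz^j$ has $a_1,\dots,a_{3d}\in\mathcal A$.

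The second kind will serve to count the tails that arise in type (R). For either kind, Lemma 3.2 leaves at most $e^S$ classes of $u$. A pair is determined by its class and by $a_1,\dots,a_d$. So at most $b^de^{-S}$ pairs of each kind have a class that is not rich.

**Lemma 4.4.** *Let $(g,u)$ be a pair with $u$ rich, and put $F=gh$. Then $D$ and $F$ are coprime, and $(\Pi,D,F)$ determines the pair among those of its kind. For the second kind, the relation has type (C) and $D\Pi=hD_*$. For both kinds, $D$ and $h$ have integer coefficients, and*
$$M(h)\le C\sqrt{1+s\log d}.\tag{4.2}$$

*Proof.* For the first kind, $g$ is irreducible of degree $d>s,k$, which gives the first assertions.

For the second kind, (4.1) gives $D\Pi=hD_*$, because both sides have degree at most $N$. This excludes type (R). It also shows that $D$ divides $D_*$, and that $g/D_*=F/(D\Pi)$.

Let $G=\Pi f$. Its coefficients up to degree $N$ are integers bounded by $4b$, and $DG\equiv F\pmod{z^{N+1}}$. If $s=0$, then $M(F)\le\|F\|_2\le C\sqrt d$ and we are done.

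Otherwise put $\mu=1+\lceil3s\log_2d\rceil$ and $N_1=d+k+\mu$, so that $N_1+s\le N$. Consider the $2^\mu$ polynomials $B$ of degree $\mu-1$ with coefficients $\pm1$. By the mean square, at least half of them satisfy $\|[BG]_{N_1}\|_2^2\le C\mu d$. The next $s$ coefficients of $BG$ take at most $(8b\mu+1)^s<2^{\mu-1}$ values.

Half the difference of two such polynomials gives $B\ne0$, with coefficients in $\{0,\pm1\}$, for which these $s$ coefficients vanish. Put $A=[BG]_{N_1}$, so that $\|A\|_2^2\le C\mu d$. The polynomial $BF-AD$ has degree at most $N_1+s$ and vanishes to higher order, so it is zero.

Hence $D$ divides $B$. By Gauss's lemma, $D$ and $B/D$ are integral, and (4.1) shows that $h$ is integral. Finally, $M(g)M(h)\le M(A)\le C\sqrt{\mu d}$. ∎

Put $N_0=d+k-s$, and let $\Delta=(\Delta_n)_{n>N_0}$ be the tail of the Taylor series of $F/D$. It is a linear recurrent sequence of minimal order $s$, and it determines $D$. If $s\ge1$, no $s$ consecutive terms vanish, and any $2s$ consecutive terms determine Δ. We have
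$$F=D\Big([\Pi f]_{N_0}+\sum_{n>N_0}\Delta_nz^n\Big).\tag{4.3}$$
Thus a pair is determined by Π, $k$, Δ and the *free digits* $a_1,\dots,a_{N_0}$.

**Lemma 4.5.** *Fix data Π, $k\ge1$, Δ that occur, and fix the digits $a_j$ with $j\le d/2$. Choose the other free digits uniformly. Consider the event that (4.3) has a divisor $h\in1+z\mathbb Z[z]$ of degree $k$, coprime to $D$ and satisfying (4.2).*

*This event has probability at most $dL^{-k/3}$. The factor $d$ can be omitted if $\Pi\ne(1-z)(1+z^p)$, or if only divisors with $h(1)\ne0$ are counted.*

*Proof.* In type (R), put $p=d$. For $N_0-p/4<j<N_0$, the digit $a_j$ enters (4.3) multiplied by $-z^jD$. If $\Pi=(1-z)(1+z^p)$, it is multiplied by $-z^j(1-z)D$ instead.

Modulo $h$, any $k$ consecutive multipliers are linearly independent. The only exception is the second case with $h(1)=0$, where $k-1$ consecutive multipliers are independent. By Lemma 3.4, a given $h$ divides (4.3) with probability at most $(Ck/p)^{k/2}$, or at most $d$ times this in the exceptional case.

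By Lemma 3.1(b), there are at most $(C(k+s\log d)/k)^{k/2}$ candidates $h$. The product of the two bounds is at most $(CL^{-1}\log d)^{k/2}\le L^{-k/3}$. ∎

**Lemma 4.6.** *All but $O(b^de^{-d^{1/4}})$ pairs have $u$ rich, with a relation either of type (R) or of type (C) with $D=1$. In the latter case we may also assume that $F(1)=1-b$ when $\Pi=(1-z)(1+z^p)$.*

*Proof.* Consider type (C). Let $t$ be the number of nonzero $\Delta_n$ with $N-T<n\le N$. In this range, $\Delta_n$ is the $n$-th coefficient of $\Pi f$.

If $\Pi=1-z^p$, each nonzero $\Delta_n$ confines $a_{n-p}$ to a proper subset of $\mathcal A$. In the other case, Δ and one initial value determine the sums $a_n+a_{n-p}$ for $N-T\le n\le N$. At least $t/2$ of these sums differ from $b-1$, and each such sum confines $a_{n-p}$ in the same way. All the positions $n-p$ lie in $[1,d-T]$. So, for given Δ, the permitted proportion of words is $O(e^{-ct})$.

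Suppose first that $t\ge S\sqrt L$. For each class of $u$ there are at most $(8b+1)^s=e^{O(S)}$ sequences Δ. These pairs therefore number at most $b^de^{O(S)-cS\sqrt L}$.

The same bound covers the case $D=1$, $\Pi=(1-z)(1+z^p)$, $F(1)\ne1-b$. Indeed, all the sums then equal $-F(1)\ne b-1$.

There remains the case $s\ge1$ and $t<S\sqrt L=T/\sqrt L$. Then $t\ge T/(2s)$. Moreover, some window of length $2s$ contains at most $4s/\sqrt L$ nonzero terms, and this window determines Δ. For given $N,k,s$ there are thus at most
$$d\,(16bs+1)^{4s/\sqrt L}\le d\,b^{s/2}$$
sequences Δ. Counting free digits, and using Lemma 4.5 when $k\ge1$, we bound the number of these pairs by
$$d^{O(1)}\max_{k,\,s\ge1}\ b^{s/2}\,b^{d+k-s}\min\big(e^{-cT/s},L^{-k/3}\big).$$
Replace the minimum by the geometric mean. Since $L^{1/6}>b$, the result is at most $b^de^{-c\sqrt T}$. ∎

**Lemma 4.7.** *There are $O(b^d)$ pairs of the second kind, even if the condition $M(g)\ge\epsilon\sqrt d$ is dropped.*

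*Proof.* At most $b^{d/2}e^S$ pairs violate that condition. By Lemmas 4.4 and 4.6, all but $O(b^d)$ of the others have $\Pi=hD_*$. Then $\deg\Pi=d+k$, which leaves two choices of Π for each $k$. Lemma 4.5 bounds the number of these pairs by $2b^d\sum_{k\ge0}b^kL^{-k/3}$. ∎

The last ingredient counts the two surviving families.

**Lemma 4.8.** *Let $R^+(m,p)$ be the number of maximal sequences over $\mathcal A$ with $a_{j+p}=a_j$ for all $j>m$. Define $R^-(m,p)$ in the same way with $a_{j+p}=b-1-a_j$. Put $n=m+p$, $\nu^+=m+p$ and $\nu^-=m+2p$. Then $R^\pm(m,p)=O(b^n/n)$. For fixed $\eta>0$, uniformly for $m,p\ge\eta n$,*
$$R^\pm(m,p)=(1+o(1))\frac b{b-1}\,\frac{b^n}{\nu^\pm}.$$

*Proof.* The first bound follows from (2.1). For the second, take $a_1,\dots,a_n$ uniform and extend them by the given rule. Put $\nu=\nu^\pm$, $w=\lceil3\log_bn\rceil$ and $W_j=a_{j+1}\dots a_{j+w}$. Up to ties, which have probability $O(n^{-2})$, maximality means that $W_j<W_0$ for $1\le j\le\nu$.

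Condition on $W_0=v$, and let $t/n$ be the proportion of words of length $w$ that are at least $v$. Suppose that $1/K\le t\le K$, with $K$ fixed. Then $v$ begins with exactly $r=\log_bn+O_K(1)$ letters $b-1$. All but a vanishing proportion of these $v$ contain no further run of $r/2$ such letters. For those $v$, with probability $1-o(1)$ we have $W_j<v$ for $1\le j\le w$.

If $W_j\ge v$ and $a_j=b-1$, then $W_{j-1}\ge v$. So it remains to exclude the events
$$E_j=\{W_j\ge v,\ a_j\ne b-1\},\qquad w<j\le\nu .$$
Each has probability $(1-1/b)t/n$. Discard the $O(w)$ indices within distance $2w$ of $m$, $m+p$ or ν. Each remaining event shares free letters with $O(w)$ others. Two such events require disjoint runs of length $r$, so their joint probability is $O_K(n^{-2})$.

The Chen–Stein bound [1, Theorem 1] approximates the probability that no $E_j$ occurs by $\exp(-\sum\Pr E_j)$. Its error is at most the sum of $\Pr E_i\Pr E_j$ over neighbouring pairs, plus the sum of $\Pr(E_i\cap E_j)$ over distinct neighbouring pairs. Here this is $O_K(w/n)$. The words $v$ in our range therefore contribute
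$$\frac{b^n}n\Big(\int_{1/K}^Ke^{-(1-1/b)t\nu/n}\,dt+o(1)\Big).$$
For the sign $+$, this exhausts the bound (2.1) as $K\to\infty$. Hence the prefixes with $t\notin[1/K,K]$ are negligible, for both signs. ∎

We can now prove the main result.

*Proof of Theorem 4.1.* We begin with assertion 2. By Observation 3.3 we may assume $M(g)\ge\epsilon\sqrt d$, and we may discard the exceptions of Lemma 4.6. By (2.1), the first $\lfloor d/2\rfloor$ digits lie in a set of relative size $O(1/d)$.

*Type (R).* Here $\Delta_n=-a_n$ for $N_0<n\le N$. If $s\ge1$, form the Hankel matrices
$$H_i=(\Delta_{N_0+1+i+\alpha+\alpha'})_{0\le\alpha,\alpha'<s},\qquad 0\le i\le SL^6/4 .$$
They are integral, with norm at most $bs$. The matrix $H_0$ is invertible, and $H_0^{-1}H_i=\mathsf C^i$. Here $\mathsf C$ is a companion matrix whose eigenvalues are the reciprocals of the zeros of $D$.

Since $|\det H_0|\ge1$, every exterior power of $\mathsf C^i$ has norm at most $(bs)^s$. Thus $M(D)^i\le(bs)^s$, which gives $M(D)\le2$.

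Lemma 4.7, with $s$ in place of $d$, now applies to $1+\sum_{j\ge1}\Delta_{N_0+j}z^j$. It shows that there are $O(b^s)$ possible tails. By Lemma 4.5, type (R) contributes at most
$$\sum_{s\le2SL^5}\ \sum_{k\ge0}O(b^s)\,\frac{b^{d+k-s}}d\,L^{-k/3}=O(b^dd^{-1/5}).$$

*Type (C) with $k\ge1$.* Here $D=1$. If $\Pi=(1-z)(1+z^p)$, then $h(1)\ne0$ by Lemma 4.6. So Lemma 4.5 bounds the contribution by
$$\sum_{p\le2d}\ \sum_{k\ge1}O(b^{d+k}/d)\,L^{-k/3}=O(b^dd^{-1/150}).$$

*Type (C) with $k=0$.* Now $\Pi u\equiv1$ modulo $z^{N+1}$. Hence $\Pi X$ is congruent to $g/(1-\beta z)$, a polynomial of degree $d-1$. If $\Pi=1-z^p$, the coefficient of $z^d$ gives $p\le d$ and $x_d=x_{d-p}$. Thus $d^*=d$.

Let $\Pi=(1-z)(1+z^p)$. Then $a_n+a_{n-p}=b-1$ for $d\le n\le N$, with the convention $a_0=-1$. This forces $p<d$. Put $m'=d-1-p$. The values $m'<T$ contribute $O(Tb^d/d)$, so assume $m'\ge T$.

Suppose that $\Pi u\equiv1$ modulo $z^{2d+1}$. Then $x_n+x_{n-p}$ is constant for $d-1\le n\le2d$, so $x_{m'+2p}=x_{m'}$. It follows that $a_{j+p}=b-1-a_j$ for all $j>m'$. Either the tail is constant or β is antiperiodic, and in both cases $d^*\le m'+p+1=d$.

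Otherwise, $\Pi u=1+z^{n_*}v$ with $v(0)\ne0$ and $d<n_*\le2d$. Fix the class of $u$. We have
$$(1+z^p)f=\frac g{1-z}+z^{n_*}\frac{gv}{1-z}.$$
Comparing coefficients gives, for $1\le i\le T$,
$$a_{n_*+i}+a_{n_*+i-p}=b-1+v(0)a_i+\psi_i(a_1,\dots,a_{i-1}),$$
where the functions $\psi_i$ depend only on the class.

Since $p\ge2T$, the digits $a_{n_*+i-p}$ are, up to complementation, distinct members of $a_{m'+1},\dots,a_{m'+p}$. For a uniformly chosen word, they are independent of $a_1,\dots,a_T$.

Reveal $a_i$ and then $a_{n_*+i-p}$, for $i=1,2,\dots$ in turn. At each step, the right side differs from $b-1$ with probability at least $1-1/b$. When it does, $a_{n_*+i}\notin\mathcal A$ with probability at least $1/b$. Summing over the classes, this case contributes at most $e^Sb^de^{-cT}$. Assertion 2 follows.

Next we count the Parry numbers with a given value of $d^*$. For $m,p\ge\eta(m+p)$, Lemma 4.8 shows that the sequences with exact preperiod $m$ number
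$$R^\p m(m,p)-R^\pm(m-1,p)=(1+o(1))\,b^{m+p}/\nu^\pm .$$
Tails with a smaller period or antiperiod are exponentially rare in this range. The remaining $(m,p)$ contribute $O(\eta b^d)$. Letting $\eta\to0$, we obtain
$$\#\{d^*=d\}\sim\sum_{m+p=d}\frac{b^d}d+\sum_{m+p=d-1}\frac{b^{d-1}}{d+p}\sim b^d+b^{d-1}\log2 .$$

By assertion 2, the numbers with $d^*=d$ and degree less than $d$ total at most $\sum_{d'<d}o(b^{d'})=o(b^d)$. This proves assertions 1 and 3, and the count in assertion 4.

The weights $1/(d+p)$ give the stated density. Finally, in the antiperiodic case with $d^*=d$ we have $g=(1-z)(1+z^p)f$, so that $(1-z^{2p})f=g\,(1-z^p)/(1-z)$. ∎

## 5. Concluding Remarks, Open Problems

Lemmas 3.1 and 3.2 and Observation 3.3 do not require $b$ to be an integer. They give the growth rate on every interval, together with a distribution result for the conjugates.

**Theorem 5.1.** *Let $b>1$ be real and let $d$ be large.*

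1. *The number of Parry numbers in $(1,b]$ of degree at most $d$ lies between $cb^d/d$ and $b^d\exp(O(d^{7/10}))$.*
2. *For all but $b^{d/2}$ of those of degree $d$, the Galois conjugates λ satisfy $\sum\log^+|\lambda|=\frac12\log d+O(1)$.*

*Proof.* Assertion 2 is Observation 3.3. For the upper bound in assertion 1, note that $g$ is determined by $[u]_d$ and $a_1,\dots,a_d$. By Rényi's estimate [16], there are at most $b^{d+1}/(b-1)$ such words. Apply Lemma 3.2 and sum over the degrees.

For the lower bound, suppose that $\beta<\beta'$ share their first $d$ digits. Induction gives $1\ge x_d(\beta')-x_d(\beta)\ge\beta^{d-1}(\beta'-\beta)$. So the interval $[b-1/d,b]$ produces at least $cb^d/d$ prefixes of length $d$.

Each prefix has a maximal periodic continuation of period at most $d$, which defines a Parry number of degree at most $d$. This number lies in $(1,b]$, except possibly for the prefix of $b$ itself. ∎

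**Observation 5.2.** Pisot and Salem numbers in $(1,b]$ have Mahler measure at most $b$. By Lemma 3.1, only $e^{o(d)}$ of them have degree $d$. The open question of which Salem numbers are Parry numbers therefore has no effect on these counts.

Three problems remain open.

- Theorem 4.1 is proved only for integer $b$, because Lemma 4.2 uses the independence of the digits. For other $b$, complementation does not preserve the admissible words, and we expect the antiperiodic term to disappear.
- The numbers for which 1 is itself periodic, the case that motivates [17], make up a proportion $O(1/d)$ of the two main families. Counting them asymptotically by degree needs a finer error term than ours.
- The exponent $1/150$ was not optimized, and the true size of the exceptional set is unknown.
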